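\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\DLap}{\mathsf{DLap}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\dip}{\textsf{DiPWhile}}
\newcommand{\s}[1]{\mathsf{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem*{remark}{Remark}

\title{Differential Privacy for All $\eps$ Is Undecidable with\\ One Discrete Laplace Sampling Statement in a Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

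\begin{document}
\maketitle

\begin{abstract}
Barthe, Chadha, Jagannath, Sistla and Viswanathan showed how to decide whether a \dip\ program is differentially private for all values of the privacy parameter $\eps$. Their language forbids assignments to integer and real variables inside loops. Without this restriction the problem is undecidable, but their proof of that fact needs arithmetic in the loop, whereas mechanisms such as sparse vector only sample and compare.

We show that the restriction cannot be relaxed by even one sampling statement. Privacy for all $\eps$ is undecidable for programs with one input bit, one output bit and finite control, which draw a single discrete Laplace threshold and then repeatedly compare a fresh discrete Laplace sample with that threshold and with the constants $0$ and $1$. The proof encodes a Diophantine equation in exponentially small oscillations of the output probabilities as $\eps\to0$. These oscillations come from the discreteness of the noise. Privacy for all sufficiently small $\eps$ is undecidable for our programs, but decidable for their continuous Laplace counterparts. For the latter, privacy for all $\eps$ is also decidable if Schanuel's conjecture holds. Finally, for loop-free programs that may compare samples with powers of $1/\eps$, privacy at a given rational $\eps$ is decidable, while privacy for all $\eps$ is not.
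\end{abstract}

\section{Introduction}

A differentially private algorithm~\cite{DMNS} usually comes with a parameter $\eps$ that scales its noise, and with a claim that it is private for every value of $\eps$. Barthe et al.~\cite{BCJSV} gave a procedure that decides such claims for a class of programs called \dip. These programs have finite inputs and outputs and may sample from continuous and discrete Laplace distributions. The class is defined by one restriction on a more general language. The restriction, called \emph{Bounded Assignments}, says that no integer or real variable is assigned inside a loop.

Some such restriction is needed, because the general language can simulate counter machines~\cite{BCJSV}. That simulation keeps the counters in real variables and updates them by addition. The loop of the sparse vector technique~\cite{DR} does much less. It draws a fresh sample, compares it with a noisy threshold that was drawn before the loop, and discards it. Once the threshold is fixed, a loop of this kind with finite control is a finite Markov chain. One might therefore expect the decision procedure to extend to such loops.

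We show that it does not. Our programs have two integer variables, on which they perform no arithmetic. One is a threshold, sampled once. The other is overwritten by the only sampling statement in the loop. Both have the distribution $\DLap(\eps,0)$, and there is no other source of randomness. The input and the output are single bits. It is undecidable whether such a program is $\eps$-differentially private for all $\eps>0$.

These programs have no long input or output in which a computation could be encoded. We encode it in $\eps$ instead, using three observations. First, averaging over a discrete threshold turns the output probabilities into sums $\sum_n q^nR(q,q^n)$, where $q=e^{-\eps}$ and $R$ is an almost arbitrary rational function. Second, for suitable $R$ the terms of the sum cancel almost completely, and Poisson summation shows that the remainder oscillates as $\eps\to0$, with phases determined by the poles of $R$. Third, by letting the poles move with $q$ we can make the phases arbitrary integer polynomials in a root of $1/\eps$. Such oscillations suffice to search through all candidate solutions of a Diophantine equation.

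Discrete noise is often preferred in implementations, because it can be sampled exactly~\cite{CKS}. The decision procedure of~\cite{BCJSV} covers discrete and continuous noise alike, but in our setting they behave differently. With a continuous threshold the sums become integrals and the oscillations disappear.

\paragraph{Contributions.} Our results are as follows.
\begin{itemize}
\item Privacy for all $\eps$ is undecidable for one-threshold programs with discrete Laplace noise, and so is privacy for all sufficiently small $\eps$. The private programs are not recursively enumerable, so they have no sound and complete proof system. No computable function bounds how small an $\eps$ one must try in order to find a counter-example (Theorem~\ref{thm:main}).
\item For the same programs with continuous Laplace noise, privacy for all sufficiently small $\eps$ is decidable. Privacy for all $\eps$ is decidable under Schanuel's conjecture (Theorem~\ref{thm:cont}).
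\item For loop-free programs that may compare samples with powers of $1/\eps$, privacy at a given rational $\eps$ is decidable and privacy for all $\eps$ is undecidable (Theorem~\ref{thm:cutoff}). This separates the two decision problems of~\cite{BCJSV}, which have the same status for every class considered there.
\end{itemize}
The lower bounds concern exact verification of a stated budget. The violations in the proof of Theorem~\ref{thm:main} are exponentially small in $1/\eps$. The longer proofs are in the Appendix.

\section{Background on differential privacy}

All programs that we construct have one input bit and one output bit, and the two inputs are adjacent. In this setting the definition of~\cite{DMNS} reads as follows.

\begin{definition}
A randomized function $P$ from $\{0,1\}$ to $\{0,1\}$ is \emph{$(\eps,\delta)$-differentially private} if, for all $v\in\{0,1\}$ and $O\subseteq\{0,1\}$,
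\[
\Prob(P(v)\in O)\le e^{\eps}\,\Prob(P(1-v)\in O)+\delta .
\]
A program $P_\eps$ with parameter $\eps$ is \emph{private at $\eps$} if $P_\eps$ is $(\eps,0)$-differentially private.
\end{definition}

\paragraph{Laplace distributions.}
Throughout the paper, $q=e^{-\eps}$. The distribution $\DLap(\eps,0)$ gives mass $\frac{1-q}{1+q}q^{|n|}$ to each $n\in\Z$. The distribution $\Lap(\eps,0)$ has density $\frac\eps2 q^{|\tau|}$ at each real $\tau$. For $\s z\sim\DLap(\eps,0)$ and $\s r\sim\Lap(\eps,0)$,
\begin{equation}\label{eq:tails}
\Prob(\s z\ge n)=\frac{q^n}{1+q}\quad(n\in\N),\qquad
\Prob(\s r\ge\tau)=\frac{q^\tau}{2}\quad(\tau\ge0).
\end{equation}
A \emph{$p$-coin} is a coin that shows heads with probability $p$.

\section{Motivating Example}\label{sec:example}

\begin{figure}[t]
\centering
\fbox{$\begin{array}{l}
\textbf{Input: }\s x_{\mathrm{in}}\qquad\textbf{Output: }\s x_{\mathrm{out}}\\[3pt]
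\s z_T\gets\DLap(\eps,0);\quad \s b\gets\s z_T\ge0\\
\s{st}\gets\s{init}(\s x_{\mathrm{in}},\s b)\\
\textbf{while not }\s{final}(\s{st})\textbf{ do}\\
\qquad\s z\gets\DLap(\eps,0)\\
\qquad\s b_0\gets\s z\ge0;\quad\s b_1\gets\s z\ge1;\quad\s b_2\gets\s z\ge\s z_T\\
\qquad\s{st}\gets\s{step}(\s{st},\s b_0,\s b_1,\s b_2)\\
\textbf{end}\\
\s x_{\mathrm{out}}\gets\s{out}(\s{st})
\end{array}$}
\caption{A discrete one-threshold program. The variable $\s{st}$ ranges over a finite set.}
\label{fig:prog}
\end{figure}

We first describe the simplest case of the phenomenon. Consider a program of the shape in Figure~\ref{fig:prog}, and suppose that its threshold has the value $n\ge0$. If the program ignores negative samples, then by~\eqref{eq:tails} the bit $\s b_1$ is a $q$-coin and $\s b_2$ is a $q^n$-coin. A finite control can combine tosses of these coins into a coin whose bias is a rational function of $q$ and $q^n$.

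One such function is $1/\cosh(n\eps-\ln2)=4q^n/(1+4q^{2n})$. We shall see that the control can be chosen so that the program is private at $\eps$ exactly when
\[
\sum_{n\in\Z}\frac{(-1)^n}{\cosh(n\eps-\ln2)}\ \ge\ 0 .
\]
For small $\eps$ the terms nearly cancel, and what remains has the sign of $\cos(\pi\ln2/\eps)$. The set of $\eps$ at which the program is private is therefore
\begin{equation}\label{eq:set}
[\,2\ln2,\infty)\ \cup\ \bigcup_{m\ge1}\left[\frac{2\ln2}{4m+1},\frac{2\ln2}{4m-1}\right].
\end{equation}
For instance, it is private at $\eps=2$ and $\eps=0.4$, and not at $\eps=1$ or $\eps=0.25$. Example~\ref{ex:cn} gives the proof.

The method of~\cite{BCJSV} defines the output probabilities in the real exponential field. Every set of reals definable there is a finite union of points and intervals~\cite{Wilkie}, so~\eqref{eq:set} already shows that the method cannot cover this program. To rule out every other method, we shall replace the single cosine by a function that encodes a Diophantine equation.

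\section{Preliminaries}

\subsection{The computational problems}

Let $P_\eps$ be a program that terminates with probability $1$, and let $t>0$ and $\delta\ge0$ be rational. We consider three questions. The first two are the problems of~\cite{BCJSV}, with constant $\delta$.
\begin{description}
\item[Fixed Parameter Differential Privacy.] Given also a rational $\eps_0>0$, is $P_{\eps_0}$ $(t\eps_0,\delta)$-differentially private?
\item[Differential Privacy.] Is $P_\eps$ $(t\eps,\delta)$-differentially private for all $\eps>0$?
\item[Small Parameter Differential Privacy.] Is $P_\eps$ $(t\eps,\delta)$-differentially private for all sufficiently small $\eps>0$?
\end{description}

A \dip\ program has Boolean, finite-domain, integer and real variables. It may sample from Laplace and discrete Laplace distributions, and it may compare linear expressions of the same sort, with rational constants for reals and integer constants for integers. It may also sample from finite distributions whose probabilities are suitably definable in $\eps$, for example as rational functions of $q$. It may not assign an integer or real variable inside a loop.

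\begin{theorem}[Barthe et al.~\cite{BCJSV}]\label{thm:source}
Fixed Parameter Differential Privacy and Differential Privacy are decidable for \dip\ programs.
\end{theorem}

\subsection{Facts from number theory}

The lower bounds rest on the unsolvability of Hilbert's tenth problem.

\begin{theorem}[Davis--Putnam--Robinson--Matiyasevich~\cite{Mat}]\label{thm:h10}
The set of non-constant polynomials $G\in\Z[X_1,\dots,X_k]$, with $k$ arbitrary, that have no zero in $\Z^k$ is not recursively enumerable. The same holds with $\N^k$ in place of $\Z^k$.
\end{theorem}

The next two statements are used only for continuous noise. A \emph{linear form in logarithms} is a number $\gamma_0+\sum_j\gamma_j\log\alpha_j$, given by algebraic numbers $\gamma_j$ and $\alpha_j\neq0$ and by a branch of each logarithm.

\begin{theorem}[Baker~{\cite[Theorem~3.1]{Baker}}]\label{thm:baker}
Given a linear form in logarithms, one can compute a rational $c>0$ such that the form is either zero or at least $c$ in absolute value.
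\end{theorem}

Thus one can decide whether such a form vanishes, and find its sign if it is real. \emph{Schanuel's conjecture} asserts that if the complex numbers $\xi_1,\dots,\xi_r$ are linearly independent over $\Q$, then $\Q(\xi_1,\dots,\xi_r,e^{\xi_1},\dots,e^{\xi_r})$ has transcendence degree at least $r$.

\section{One-threshold programs}

\subsection{Syntax}

\begin{definition}
A \emph{discrete one-threshold program} is a program of the form in Figure~\ref{fig:prog} that terminates with probability $1$. It is specified by the finite tables of $\s{init}$, $\s{step}$, $\s{final}$ and $\s{out}$. A \emph{continuous one-threshold program} is defined in the same way, with $\Lap$ in place of $\DLap$.
\end{definition}

The tables can be written as nested conditionals. Hence the assignment to $\s z$ is the only feature of these programs that \dip\ does not allow. Both numerical variables are needed to leave the decidable class. If the test $\s z\ge\s z_T$ is deleted, then $(\s b_0,\s b_1)$ is a sample from a finite distribution with probabilities in $\Q(q)$, and Theorem~\ref{thm:source} applies.

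\subsection{From sums to programs}

We begin with a way to turn the bias of a random sign into a privacy question.

\begin{lemma}\label{lem:wrap}
Suppose that a program can toss fair coins and $q$-coins, and can independently produce a sign $\sigma\in\{-1,1\}$ with mean $\beta$. On input $0$, let it output a fair bit. On input $1$, let it toss two $q$-coins and output $0$ if the first shows tails, a fair bit if both show heads, and $(1+\sigma)/2$ otherwise. This program is private at $\eps$ if and only if $\beta\ge0$.
\end{lemma}

\begin{proof}
The probabilities of output $1$ on inputs $0$ and $1$ are $p_0=\frac12$ and $p_1=\frac q2\bigl(1+(1-q)\beta\bigr)$. If $\beta<0$, then $p_0>e^\eps p_1$. If $0\le\beta\le1$, then $q\le2p_1\le q(2-q)\le1$. Hence $p_1/p_0\in[q,1]$ and $(1-p_1)/(1-p_0)\in[1,2-q]\subseteq[1,1/q]$.
\end{proof}

Call a function $R(q,u)$ \emph{regular} if $R=N/D$, where $N,D\in\Q[q,u]$ and $D>0$ on $[0,1]^2$. Regular functions are closed under sums, products, and division by a regular function with no zero on $[0,1]^2$. Put
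\[
J_R(q)=\sum_{n\ge0}q^nR(q,q^n)\qquad(0\le q<1).
\]
Since $R$ is bounded, $J_R$ is continuous and computable on $[0,1)$. The quantity $(1-q)J_R(q)$ is known as the Jackson $q$-integral of $R(q,\cdot)$ over $[0,1]$.

\begin{lemma}\label{lem:compile}
Given a regular $R$, one can compute a discrete one-threshold program $P^R$ that is private at $\eps$ if and only if $J_R(e^{-\eps})\ge0$. Its expected running time is finite for every $\eps$.
\end{lemma}

\begin{proof}
The control obtains a fair coin by von Neumann's trick: it reads the bits $\s b_0$ in pairs until the two bits of a pair differ, and returns the first. By rejection it can then make any finite choice with rational probabilities. It obtains a $q$-coin by waiting until $\s b_0$ holds and returning $\s b_1$. These coins are independent of $\s z_T$. If $\s z_T=n\ge0$, then waiting until $\s b_0$ holds and returning $\s b_2$ gives a $u$-coin with $u=q^n$.

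We combine these coins by block simulation, as in~\cite{MP}. Let $R=N/D$. For large $d$, write $N=\sum N_{jl}B_{jl}$ and $D=\sum D_{jl}B_{jl}$ in the basis
\[
B_{jl}=\binom dj\binom dl q^j(1-q)^{d-j}u^l(1-u)^{d-l}\qquad(0\le j,l\le d).
\]
The $(j,l)$ coordinate of a fixed monomial $q^au^b$ is $\binom ja\binom lb\big/\bigl(\binom da\binom db\bigr)=(j/d)^a(l/d)^b+O(1/d)$. Hence $D_{jl}=D(j/d,l/d)+O(1/d)$ uniformly in $j$ and $l$, and we can find a $d$ for which all $D_{jl}$ are positive. Scale $N$ and $D$ by a common factor so that all $D_{jl}\le1$, and choose a rational $c>0$ with $c|N_{jl}|\le D_{jl}$ for all $j,l$.

If $\s z_T<0$, let $\sigma$ be a fair sign. Otherwise repeat the following round. Toss the $q$-coin and the $u$-coin $d$ times each, obtaining $j$ and $l$ heads. Stop with $\sigma=\pm1$ with probability $(D_{jl}\pm cN_{jl})/2$, and with the remaining probability start a new round. This needs finitely many control states. Each round stops with probability at least $\min D_{jl}$, so the expected running time is finite.

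Given $\s z_T=n\ge 0$, a round stops with $\sigma=\pm1$ with probability $(D\pm cN)/2$, evaluated at $(q,q^n)$. So $\sigma$ has conditional mean $cR(q,q^n)$, and its mean is $\beta=c\,\frac{1-q}{1+q}J_R(q)$. Now apply Lemma~\ref{lem:wrap}.
\end{proof}

\subsection{An oscillating sum}

For complex $w$ with $|\im w|<\pi/2$ and $y=e^w$, define
\begin{gather*}
S(w,\eps)=\sum_{n\in\Z}\frac{(-1)^n}{\cosh(n\eps-w)},\qquad
\psi_y(u)=\frac{2y}{1+y^2u^2}+\frac{2y}{y^2+u^2},\\
T_y(q,u)=u\,\psi_y(u^2)-qu\,\psi_y(qu^2)-\tfrac12(1-q)\,\psi_y(1).
\end{gather*}
The function $T_y$ is regular when $y$ is a positive rational. We use the notation $J_{T_y}$ for complex $y$ as well.

\begin{lemma}\label{lem:poisson}
For $\eps>0$, $|\im w|<\pi/2$ and $y=e^w$,
\[
J_{T_y}(e^{-\eps})=S(w,\eps)=\frac{2\pi}{\eps}\sum_{\ell=1,3,5,\dots}\frac{\cos(\ell\pi w/\eps)}{\cosh\bigl(\ell\pi^2/(2\eps)\bigr)} .
\]
\end{lemma}

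\begin{proof}
We have $q^n\psi_y(q^n)=1/\cosh(n\eps-w)+1/\cosh(-n\eps-w)$. Hence
\[
S(w,\eps)=\sum_{n\ge0}(-1)^nq^n\psi_y(q^n)-\tfrac12\psi_y(1).
\]
Grouping the terms $n=2m$ and $n=2m+1$ gives the first equality.

For real $w$, apply Poisson summation to the Schwartz function $v\mapsto e^{i\pi v}/\cosh(\eps v-w)$. Since $\int_{-\infty}^{\infty}e^{i\xi v}\,dv/\cosh v=\pi/\cosh(\pi\xi/2)$, we obtain
\[
S(w,\eps)=\frac\pi\eps\sum_{\ell\in2\Z+1}\frac{e^{i\ell\pi w/\eps}}{\cosh\bigl(\ell\pi^2/(2\eps)\bigr)},
\]
which is the second equality. It extends to the strip $|\im w|<\pi/2$, where both sides are holomorphic in $w$.
\end{proof}

\begin{example}\label{ex:cn}
The program of Section~\ref{sec:example} is $P^{T_2}$. Put $\theta=\pi\ln2/\eps$. Up to a positive factor, the series in Lemma~\ref{lem:poisson} is the Fourier series of Jacobi's function $\operatorname{cn}(2\mathbf K\theta/\pi)$, with nome $e^{-\pi^2/\eps}$ and quarter period $\mathbf K$~\cite[Eq.~22.11.2]{DLMF}. This function has the same sign and the same zeros as $\cos\theta$. By Lemma~\ref{lem:compile}, $P^{T_2}$ is private exactly on the set~\eqref{eq:set}.
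\end{example}

\section{Undecidability for discrete noise}

A \emph{wave} is a real-valued function of a real variable $x$, given as a finite sum
\[
F(x)=\sum_\nu c_\nu(x)\,e^{i\pi p_\nu(x)},\qquad c_\nu\in\Q(i)[x],\quad p_\nu\in\Z[x].
\]
The reduction has two steps. The first encodes a Diophantine equation in the sign of a wave, in the manner of Richardson~\cite{Rich} and Laczkovich~\cite{Lacz}. It is proved in Appendix~\ref{app:encode}.

\begin{lemma}\label{lem:encode}
Given a non-constant $G\in\Z[X_1,\dots,X_k]$, one can compute a wave $F$ with the following properties. If $G$ has no zero in $\Z^k$, then $F(x)\ge\frac14$ for all large $x$. If $G$ has a zero in $\Z^k$, then $F(x)\le-\frac14$ for arbitrarily large $x$.
\end{lemma}

The second step is the main construction. It shows that every wave is, up to a positive factor, the leading behavior of some sum $J_R$.

\begin{lemma}\label{lem:realize}
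Given a wave $F$, one can compute an odd integer $K\ge3$ and a regular function $R$ such that, as $\eps\to0$ and with $x=\eps^{-1/K}$,
\[
J_R(e^{-\eps})=2\pi\exp\Bigl(-\frac{\pi^2}{2\eps}+\pi x^{K-1}\Bigr)\bigl(F(x)+o(1)\bigr).
\]
\end{lemma}

The idea is as follows. By Lemma~\ref{lem:poisson}, $S(w,\eps)$ oscillates like $\cos(\pi w/\eps)$, so we would like to take $w=\eps\,p_\nu(x)$. This is a polynomial in $\eps^{1/K}$, and no rational function of $q$ behaves like $\eps^{1/K}$. We restore rationality by summing over all $K$-th roots. That adds $K-1$ unwanted terms. A small imaginary shift of $w$ amplifies the wanted term more than any of the others, and accounts for the factor $\exp(\pi x^{K-1})$. The proof is in Appendix~\ref{app:realize}.

\begin{theorem}\label{thm:main}
The following statements hold for discrete one-threshold programs, already with $t=1$ and $\delta=0$.
\begin{enumerate}
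\item[(a)] The set of programs that are private at every $\eps>0$ is not recursively enumerable. In particular, Differential Privacy is undecidable.
\item[(b)] Small Parameter Differential Privacy is undecidable.
\item[(c)] There is no computable function $g$ from programs to positive integers such that every program $P$ that fails to be private at some $\eps$ fails at some $\eps\ge1/g(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $G$, compute $F$ by Lemma~\ref{lem:encode}, and then $K$ and $R$ by Lemma~\ref{lem:realize}. For $M\in\N$, put $R_M=R+MT_1$ and $P^M=P^{R_M}$. By Lemma~\ref{lem:poisson}, $J_{T_1}(e^{-\eps})=S(0,\eps)$ is positive, and it is $O(\eps^{-1}e^{-\pi^2/(2\eps)})$ as $\eps\to0$. So for each fixed $M$, the estimate of Lemma~\ref{lem:realize} also holds for $R_M$.

If $G$ has an integer zero, then for every $M$ the sum $J_{R_M}(e^{-\eps})$ is negative for arbitrarily small $\eps$. By Lemma~\ref{lem:compile}, $P^M$ is not private at these $\eps$.

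If $G$ has no integer zero, then $J_R>0$ on some interval $(q_1,1)$. The function $J_{T_1}$ is positive on $[0,q_1]$, since also $J_{T_1}(0)=1$. Hence $J_R/J_{T_1}$ is bounded there, and for some $M$ we have $J_{R_M}>0$ on all of $[0,1)$.

Consequently, each of the following statements is equivalent to $G$ having no integer zero:
\begin{enumerate}
\item[(i)] for some $M$, the program $P^M$ is private at every $\eps>0$;
\item[(ii)] the program $P^0$ is private at all sufficiently small $\eps$;
\item[(iii)] for some $M$, we have $J_{R_M}>0$ on $[0,e^{-1/g(P^M)}]$, assuming that $g$ is as in~(c).
\end{enumerate}
If (a), (b) or (c) were false, then (i), (ii) or (iii), respectively, would be a recursively enumerable condition on $G$. For (iii), this is because strict positivity of a computable function on a compact interval can be confirmed numerically. In each case we contradict Theorem~\ref{thm:h10}.
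\end{proof}

The same argument gives a statement that does not mention programs.

\begin{corollary}
It is undecidable whether the Jackson $q$-integral of a given regular function is non-negative for all $q\in(0,1)$.
\end{corollary}

\begin{remark}
Undecidability holds for every fixed rational $t>0$ and $\delta\in[0,1)$, if the two sampling statements use $\DLap(t\eps,0)$. Modify the program so that with probability $\delta$ it outputs $1-\s x_{\mathrm{in}}$, and otherwise runs as before. If the unmodified program is $(t\eps,0)$-differentially private, then the new one is $(t\eps,\delta)$-differentially private. If it is not, then $p_0>e^{t\eps}p_1$ in Lemma~\ref{lem:wrap}, and the new probabilities $\delta+(1-\delta)p_0$ and $(1-\delta)p_1$ violate $(t\eps,\delta)$-differential privacy.
\end{remark}

\section{Decidability for continuous noise}

With a continuous threshold, $u=q^{|\s z_T|}$ is uniform on $(0,1)$, and ordinary integrals take the place of the sums $J_R$. These integrals are combinations of algebraic functions of $q$ and their logarithms, which cannot oscillate.

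\begin{theorem}\label{thm:cont}
The following statements hold for continuous one-threshold programs and rational $t>0$ and $\delta\ge0$.
\begin{enumerate}
\item[(a)] The set of $\eps$ for which $P_\eps$ is $(t\eps,\delta)$-differentially private is a finite union of points and intervals.
\item[(b)] Small Parameter Differential Privacy is decidable.
\item[(c)] If Schanuel's conjecture holds, then Differential Privacy is decidable.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cont}. Parts (b) of Theorems~\ref{thm:main} and~\ref{thm:cont} together separate the two kinds of noise without any conjecture.

\section{Loop-free programs with cutoffs that depend on $\eps$}

\dip\ has a second restriction: $\eps$ occurs in distributions but never in a comparison. Some standard mechanisms do compare a sample with a cutoff that depends on $\eps$, such as $\ln(1/\delta)/\eps$ in propose-test-release~\cite{DR}. We consider cutoffs that are powers of $1/\eps$.

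\begin{definition}
A \emph{cutoff program} is a loop-free \dip\ program that may also use the tests $\s z\ge\eps^{-m}$ and $\s r\ge\eps^{-m}$, where $\s z$ is an integer variable, $\s r$ is a real variable and $m\in\N$ is a constant.
\end{definition}

\begin{theorem}\label{thm:cutoff}
For cutoff programs, Fixed Parameter Differential Privacy is decidable and Differential Privacy is undecidable. Undecidability holds with one input bit, one output bit, $t=1$ and $\delta=0$.
\end{theorem}

Here too the cause is discreteness. An integer sample sees the rounded cutoff $\lceil\eps^{-m}\rceil$, while a real sample sees the exact one. Combining the two probabilities recovers the integers $\lceil\eps^{-m}\rceil$ to high precision, and these encode every tuple of natural numbers as $\eps\to0$. The proof is in Appendix~\ref{app:cutoff}.

\section{Related work}

The closest work is that of Barthe et al.~\cite{BCJSV}. Their undecidability theorem also uses one input bit and one output bit, and unlike ours it applies to a fixed $\eps$. It needs several real variables that are updated by addition inside the loop. We know of no earlier result in which privacy is undecidable because of the quantifier over $\eps$. The later extension of \dip\ to accuracy questions~\cite{BCKSV} keeps the Bounded Assignments restriction. Bhusal et al.~\cite{BCSV} treat Gaussian noise, for loop-free programs and fixed $\eps$.

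DiP automata~\cite{CSV,CSVB} sample inside loops and read unbounded input streams, yet their privacy is decidable. There is no conflict with Theorem~\ref{thm:main}. These automata use continuous noise, their outputs reveal the outcome of each comparison, and the question is whether some budget $t\eps$ suffices. For Boolean programs at a fixed privacy level, the complexity of verification was studied by Gaboardi, Nissim and Purser~\cite{GNP} and by Bun, Gaboardi and Glinskih~\cite{BGG}. Chistikov et al.~\cite{CKMP} prove that boundedness of probability ratios is undecidable for labelled Markov chains, whose outputs are words of unbounded length.

Several of our tools come from other areas. The simulation of rational functions in Lemma~\ref{lem:compile} is due to Mossel and Peres~\cite{MP}. Flajolet, Pelletier and Soria~\cite{FPS} use a stored uniform variable to integrate such functions. The second equality of Lemma~\ref{lem:poisson} is a classical transformation of Jacobi's elliptic functions. Encoding Diophantine equations in oscillating functions of one real variable goes back to Richardson~\cite{Rich}. Laczkovich~\cite{Lacz} showed that the ring generated by $x$, $\sin x^n$ and $\sin(x\sin x^n)$ suffices. We need a variant without nested sines, so we prove Lemma~\ref{lem:encode} in full. Our use of Schanuel's conjecture to control tangential zeros follows Chonev, Ouaknine and Worrell~\cite{COW}.

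\section{Conclusions}

The decidability of privacy for all $\eps$ in \dip\ does not survive one discrete Laplace sampling statement in a loop, even with a single threshold and no arithmetic. Nor does it survive comparisons with powers of $1/\eps$, even without loops. For one continuous threshold, the problem remains decidable under Schanuel's conjecture.

We have not settled Fixed Parameter Differential Privacy for discrete one-threshold programs, which requires finding the sign of $J_R(e^{-\eps})$ at a rational $\eps$. Our lower bounds also leave room for a procedure that is allowed some slack in the budget. Finally, it would be good to remove Schanuel's conjecture from Theorem~\ref{thm:cont}(c).

\appendix

\section{Encoding a Diophantine equation in a wave}\label{app:encode}

We prove Lemma~\ref{lem:encode}. Let $d\ge1$ be the degree of $G$, let $\widehat G(X_0,\dots,X_k)=X_0^d\,G(X_1/X_0,\dots,X_k/X_0)$, and put $m=d+2$. For $0\le j\le k+1$, define
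\[
x_j=x^{m2^j},\qquad v_j=x_j\sin(2\pi x_j),
\]
so that $x_{j+1}=x_j^2$. Let
\[
F(x)=4(v_0-3)^2+\widehat G(v_0,\dots,v_k)^2+\sum_{j=0}^{k+1}\Bigl(\frac{x_j}{x}\sin\pi x_j\Bigr)^2-\frac12 .
\]
Writing the sines as exponentials shows that $F$ is a wave.

\paragraph{Decoding.}
For large $x$, write $x_j=n_j+\theta_j$ with $n_j\in\Z$ and $|\theta_j|\le\frac12$. For $0\le j\le k$, consider the integer
\[
a_j=n_{j+1}-n_j^2=2x_j\theta_j-\theta_j^2-\theta_{j+1}.
\]
Call $x$ \emph{good} if $|\theta_j|\le x/x_j$ for all $j\le k+1$. For good $x$ we have $a_j=O(x)$ and $v_j=2\pi x_j\theta_j+O(x^3/x_j^2)$. Also $\theta_j^2+|\theta_{j+1}|=O(x^2/x_j^2)$. Since $x_j\ge x^m$, and the gradient of $\widehat G$ is $O(x^{d-1})$ at arguments of size $O(x)$, it follows that
\begin{equation}\label{eq:decode}
v_j=\pi a_j+O(x^{3-2m}),\qquad
\widehat G(v_0,\dots,v_k)=\pi^d\,\widehat G(a_0,\dots,a_k)+O(x^{d+2-2m}).
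\end{equation}
Both error terms tend to $0$.

\paragraph{Small values give a zero.}
Suppose that $F(x)<\frac14$ for arbitrarily large $x$. For such $x$, each of the non-negative summands in $F$ is less than $1$. As $|\theta_j|\le|\sin\pi x_j|$, the number $x$ is good. From $|v_0-3|<\frac12$ and~\eqref{eq:decode} we get $a_0=1$ once $x$ is large. Then $|\widehat G(v_0,\dots,v_k)|<1$ gives $\pi^d|G(a_1,\dots,a_k)|\le1+o(1)$. So the integer $G(a_1,\dots,a_k)$ is $0$. This proves the first claim.

\paragraph{A zero gives negative values.}
Let $(\alpha_1,\dots,\alpha_k)$ be an integer zero of $G$, and put $\alpha_0=1$. Choose a large integer $N_0$, define $N_{j+1}=N_j^2+\alpha_j$ for $0\le j\le k$, and choose $x>0$ with $x_{k+1}=N_{k+1}$. Then
\[
x_j-N_j=\frac{\alpha_j+(x_{j+1}-N_{j+1})}{x_j+N_j},
\]
and downward induction gives $x_j-N_j=O(1/x_j)$ as $N_0\to\infty$. So for large $N_0$ we have $n_j=N_j$ and $a_j=\alpha_j$, the number $x$ is good, and the sum over $j$ in $F$ is $O(x^{-2})$. By~\eqref{eq:decode}, $F(x)$ tends to $4(\pi-3)^2-\frac12<-\frac14$ along these $x$. \qed

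\section{Realizing a wave by a regular function}\label{app:realize}

We prove Lemma~\ref{lem:realize}. Choose an odd $K\ge3$ such that $\deg p_\nu\le K-2$ and $\deg c_\nu\le K$ for all $\nu$. Put $\eta=\eps^{1/K}=1/x$. Below, $\omega$ ranges over the $K$-th roots of unity.

\paragraph{Construction.}
Define polynomials in $\Q(i)[s]$ by
\[
C_\nu(s)=s^Kc_\nu(1/s),\qquad w_\nu(s)=s^Kp_\nu(1/s)-is .
\]
They satisfy
\begin{equation}\label{eq:scaling}
C_\nu(\eta)=\eps\,c_\nu(x),\qquad
w_\nu(\eta)/\eps=p_\nu(x)-ix^{K-1},\qquad
w_\nu(s)=-is+O(|s|^2).
\end{equation}
Let $Y_\nu\in\Q(i)[s]$ be the Taylor polynomial of order $2K$ of $e^{w_\nu(s)}$ at $0$. As $Y_\nu(0)=1$, we can find a rational $\rho>0$ such that $|Y_\nu(s)-1|\le\frac12$ for all $\nu$ and all complex $s$ with $|s|\le\rho$. On this disc, the principal logarithm $W_\nu=\Log Y_\nu$ satisfies
\begin{equation}\label{eq:W}
|\im W_\nu(s)|\le\pi/6,\qquad W_\nu(s)=w_\nu(s)+O(|s|^{2K+1}).
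\end{equation}

Next we need a rational function of $q$ that approximates $\eps$ and stays small. Put
\[
h=\frac{1-q}{1+q}=\tanh\frac\eps2,\qquad \lambda(q)=\frac{2h}{1+\rho^{-2K}h^2}.
\]
Then $\lambda$ is regular, $0\le\lambda\le\rho^K$ on $[0,1]$, and $\lambda=\eps(1+O(\eps^2))$ as $\eps\to0$. Hence $s_*=\lambda(q)^{1/K}$ satisfies
\begin{equation}\label{eq:s}
0\le s_*\le\rho,\qquad s_*=\eta+O(\eta^{2K+1}).
\end{equation}
Finally, define
\[
H(s,q,u)=\sum_\nu\sum_\omega C_\nu(\omega s)\,T_{Y_\nu(\omega s)}(q,u),\qquad R(q,u)=\re H(s_*,q,u).
\]

\paragraph{The function $R$ is regular.}
The function $T_y(q,u)$ is a polynomial in $\Q[y,q,u]$ divided by
\[
D(y,q,u)=(1+y^2)(1+y^2u^4)(y^2+u^4)(1+y^2q^2u^4)(y^2+q^2u^4).
\]
If $|y-1|\le\frac12$, then $\re y^2>0$, so each factor has positive real part for $(q,u)\in[0,1]^2$.

Let $D_1=\prod_{\nu,\omega}D(Y_\nu(\omega s),q,u)$ and $N_1=HD_1$. These are polynomials in $s,q,u$ over $\Q(i,e^{2\pi i/K})$. They are unchanged when $s$ is multiplied by a $K$-th root of unity. They are also unchanged by each automorphism of this field over $\Q(i)$, since it only permutes the $\omega$. Therefore $N_1,D_1\in\Q(i)[s^K,q,u]$.

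After the substitution $s^K=\lambda(q)$, the real and imaginary parts of $N_1$ and $D_1$ are regular functions of $(q,u)$. Since $0\le s_*\le\rho$, the function $D_1$ then has no zero on $[0,1]^2$. So $R=\re(N_1\overline{D_1})/|D_1|^2$ is regular, and it can be computed from $F$.

\paragraph{Asymptotics.}
The number $s_*$ does not depend on $u$, so Lemma~\ref{lem:poisson} gives
\[
J_R(e^{-\eps})=\re\sum_{\nu,\omega}C_\nu(\omega s_*)\,S\bigl(W_\nu(\omega s_*),\eps\bigr).
\]
Put $\kappa=\pi^2/(2\eps)$. If $|\im w|\le\pi/6$, then $|\cos(\ell\pi w/\eps)|\le e^{\ell\kappa/3}$. So in the series of Lemma~\ref{lem:poisson}, the terms with $\ell\ge3$ sum to $O(e^{-2\kappa})$, and the term with $\ell=1$ is $2e^{-\kappa}\cos(\pi w/\eps)+O(e^{-2\kappa})$. The $C_\nu$ are bounded on the disc, and therefore
\begin{equation}\label{eq:J}
J_R(e^{-\eps})=\frac{4\pi}{\eps}e^{-\kappa}\Bigl(\re\sum_{\nu,\omega}C_\nu(\omega s_*)\cos\frac{\pi W_\nu(\omega s_*)}{\eps}+O(e^{-\kappa})\Bigr).
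\end{equation}
By~\eqref{eq:W} and~\eqref{eq:s}, we have $W_\nu(\omega s_*)/\eps=w_\nu(\omega\eta)/\eps+O(\eps\eta)$ and $C_\nu(s_*)=C_\nu(\eta)+O(\eps\eta)$. Write $E=\exp(\pi x^{K-1})$.

For $\omega=1$, equation~\eqref{eq:scaling} shows that the cosine equals $\frac12Ee^{i\pi p_\nu(x)}(1+O(\eps\eta))+O(1/E)$. Since $C_\nu(\eta)=\eps\,c_\nu(x)$ is bounded, the corresponding term of the sum in~\eqref{eq:J} is
\[
\tfrac12\,\eps E\,\bigl(c_\nu(x)e^{i\pi p_\nu(x)}+o(1)\bigr).
\]

For $\omega\ne1$ we have $|\re\omega|\le\cos(\pi/K)<1$, because $K$ is odd. By~\eqref{eq:scaling}, $\im w_\nu(\omega\eta)=-\eta\re\omega+O(\eta^2)$. So the cosine has absolute value at most
\[
\exp\bigl(\pi\cos(\pi/K)\,x^{K-1}+O(x^{K-2})\bigr)=o(\eps E).
\]
Substituting both estimates in~\eqref{eq:J} gives $J_R(e^{-\eps})=2\pi e^{-\kappa}E\,(F(x)+o(1))$. \qed

\section{Continuous one-threshold programs}\label{app:cont}

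We prove Theorem~\ref{thm:cont}. An \emph{algebraic function} on an interval is a complex-valued analytic function that satisfies a non-zero polynomial equation over $\Q[q]$. Arithmetic, differentiation and Puiseux expansion of such functions are effective. An algebraic function that vanishes at a transcendental point vanishes identically.

\paragraph{Closed form.}
Condition on the value $\tau$ of the threshold, and put $u=q^{|\tau|}$. There are three cases of positive probability: $\tau<0$, $0<\tau<1$ and $\tau>1$. In each case the points $0,1,\tau$ cut the line into four intervals, whose probabilities are positive and, by~\eqref{eq:tails}, affine in $q$ and $u$. The control is thus a finite Markov chain whose graph depends only on the case. By Cramer's rule, the conditional probability of a set of outputs on a given input is a computable function in $\Q(q,u)$. Call it $\varphi_1$, $\varphi_2$ or $\varphi_3$ according to the case. As $u$ is uniform and independent of the sign of $\tau$, the unconditional probability is
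\[
\frac12\Bigl(\int_0^1\varphi_1\,du+\int_q^1\varphi_2\,du+\int_0^q\varphi_3\,du\Bigr).
\]
It is continuous in $q\in(0,1)$ by dominated convergence.

Decompose each integrand into partial fractions in $u$. Removing finitely many computable algebraic points splits $(0,1)$ into open intervals, which we call \emph{pieces}, on which the poles are distinct and of constant order, and the poles and coefficients are algebraic functions of $q$. Each integrand is bounded on its segment of integration $(a,b)$, so no pole $\alpha$ lies in $[a,b]$, and $\int_a^b du/(u-\alpha)=\Log\frac{b-\alpha}{a-\alpha}$.

Since $e^{t\eps}=q^{-t}$ is algebraic, privacy at $\eps$ is equivalent to finitely many inequalities $f(q)\ge0$. Each $f$ is real and continuous on $(0,1)$, and on each piece it has the form
\begin{equation}\label{eq:form}
f=a_0+a_1L_1+\dots+a_rL_r .
\end{equation}
Here the $a_j$ are algebraic functions, and $L_j$ is an analytic logarithm of an algebraic function $b_j$. From now on, fix one such $f$ and one piece.

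\paragraph{Testing whether $f$ vanishes identically.}
The derivative $f'$ has the form~\eqref{eq:form} with the same $L_j$. The coefficient vectors of $f,f',\dots,f^{(r+1)}$ are linearly dependent, so we can compute a non-trivial linear differential equation for $f$ of order at most $r+1$, whose coefficients are algebraic functions. Choose a rational point of the piece where the leading coefficient is non-zero. Then $f\equiv0$ if and only if $f,\dots,f^{(r)}$ all vanish at that point. These values are linear forms in logarithms, so Theorem~\ref{thm:baker} decides this. Assume from now on that $f\not\equiv0$.

\paragraph{The sign near an algebraic point.}
Let $q_0$ be an algebraic point in the closure of the piece, and let $q$ approach it from one side. For a suitable $m$, the $a_j$ and $b_j$ are convergent Laurent series in $\zeta=|q-q_0|^{1/m}$ with finite principal parts and computable algebraic coefficients. Hence
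\[
f=A(\zeta)+B(\zeta)\ln\zeta,
\]
where $A$ and $B$ are series of the same kind whose coefficients are computable linear forms in logarithms. Not all of these coefficients vanish. By Theorem~\ref{thm:baker} we can find the dominant non-zero term and its sign. Cauchy's estimates bound the remaining terms effectively, so we can also compute a punctured one-sided neighborhood of $q_0$ on which $f$ has this sign.

In particular, the zeros of $f$ do not accumulate at the ends of the piece. Since $f$ is analytic, it has finitely many zeros there. This proves~(a). Taking $q_0=1$ proves~(b).

\paragraph{Multiple zeros.}
Assume Schanuel's conjecture. We claim that every multiple zero of $f$ in the piece is algebraic. Suppose that $f(q_0)=f'(q_0)=0$ with $q_0$ transcendental. For this argument we may assume that the functions $L_j$ in~\eqref{eq:form} are linearly independent over $\Q$.

The numbers $L_j(q_0)$ are then linearly independent over $\Q$ too. Indeed, if $\sum n_jL_j(q_0)=0$ with $n_j\in\Z$, then $\prod b_j^{n_j}-1$ vanishes at $q_0$, hence everywhere. So $\sum n_jL_j$ is constant and therefore zero, which forces all $n_j=0$.

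Let $\mathbb F$ be the algebraic closure of $\Q(q_0)$. It contains all $b_j(q_0)$, so by Schanuel's conjecture the $L_j(q_0)$ have transcendence degree at least $r-1$ over $\mathbb F$. They therefore cannot satisfy two linearly independent affine equations over $\mathbb F$. Hence the coefficient vectors of $f$ and $f'$ are linearly dependent at $q_0$, and their $2\times2$ minors vanish identically. The vector of $f$ is not identically zero, so it is non-zero at $q_0$. It follows that $f'=cf$ near $q_0$ for an analytic function $c$. Together with $f(q_0)=0$ this gives $f\equiv0$, a contradiction.

\paragraph{The procedure for (c).}
Run two searches in parallel. The first looks for a rational point of the piece where $f<0$. The second looks for a finite set of algebraic points, including the ends of the piece, such that the expansions above certify $f>0$ on punctured neighborhoods of these points, and numerical evaluation certifies $f>0$ on the compact remainder of the piece. If the second search succeeds, then $f\ge0$ on the piece by continuity.

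If $f$ takes a negative value, the first search succeeds. Otherwise $f$ has finitely many zeros, all multiple and hence algebraic, and the second search succeeds. By continuity, $f\ge0$ on $(0,1)$ if and only if this holds on every piece. This proves~(c). \qed

\section{Cutoff programs}\label{app:cutoff}

We prove Theorem~\ref{thm:cutoff}. For a rational $\eps_0$, replace each cutoff by the constant $\eps_0^{-m}$ in real comparisons and by $\lceil\eps_0^{-m}\rceil$ in integer comparisons. The result is a \dip\ program with the same behavior at $\eps_0$, so Theorem~\ref{thm:source} decides the fixed parameter problem.

For undecidability, let $G\in\Z[X_1,\dots,X_k]$ have degree $d\ge1$. For $0\le j\le k$, put $x_j=\eps^{-2^j}$ and $n_j=\lceil x_j\rceil$.

\paragraph{Encoding tuples.}
For $1\le j\le k$, let $a_j(\eps)=n_{j-1}^2-n_j$. This is a natural number, since $n_{j-1}^2$ is an integer that is at least $x_j$.

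Every $\alpha\in\N^k$ equals $a(\eps)$ for arbitrarily small $\eps$. To see this, choose a large integer $N_0$, put $N_j=N_{j-1}^2-\alpha_j$, and choose $\eps$ with $x_k=N_k$. If $n_j=N_j$, then $(N_{j-1}-1)^2\le N_j-1<x_j\le N_{j-1}^2$, so $n_{j-1}=N_{j-1}$. By downward induction, $a(\eps)=\alpha$.

\paragraph{Reading tuples from coins.}
By~\eqref{eq:tails}, the tests $\s r\ge0$, $|\s r|\ge1$, $\s z\ge x_j$ and $\s r\ge x_j$ on fresh samples give coins with probabilities $\frac12$, $q$, $\mu_j=q^{n_j}/(1+q)$ and $\gamma_j=q^{x_j}/2$. Put $L=4d\,2^k+1$, and define
\[
\Lambda(v)=\sum_{l=1}^L\frac{v^l}{l},\qquad
v_j=1-\frac{(1+q)\mu_j}{2\gamma_j}=1-q^{\,n_j-x_j},\qquad
\tilde n_j=\Lambda(1-q)^{-2^j}+\frac{\Lambda(v_j)}{\Lambda(1-q)} .
\]
Note that $0\le v_j\le1-q\le\eps$. As $\eps\to0$, we therefore have $\Lambda(1-q)=\eps+O(\eps^{L+1})$ and $\Lambda(v_j)=\eps(n_j-x_j)+O(\eps^{L+1})$. Hence $\tilde n_j=n_j+O(\eps^{L-2^k})$.

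For $M\in\N$, let
\[
U_M(\eps)=G\bigl(\tilde n_0^2-\tilde n_1,\dots,\tilde n_{k-1}^2-\tilde n_k\bigr)^2-\tfrac12+M(1-q).
\]
The first term is a polynomial of degree at most $4d$ in numbers of size $O(\eps^{-2^k})$. By the choice of $L$, for each fixed $M$ we get $U_M(\eps)=G(a(\eps))^2-\frac12+O(\eps)$.

If $G$ has a zero in $\N^k$, then every $U_M$ takes negative values. If $G$ has none, then $U_0>0$ on some interval $(0,\eps_1)$. Moreover $U_0$ is bounded on $[\eps_1,\infty)$, because $0\le v_j\le1$ and $\Lambda(1-q)\ge1-q$. So some $U_M$ is positive everywhere.

\paragraph{The program.}
Multiply $U_M$ by a sufficiently high power of $\Lambda(1-q)\gamma_0\cdots\gamma_k$ and by a suitable positive integer. The result has the sign of $U_M$, and it is a polynomial with integer coefficients in $q$, the $\mu_j$ and the $\gamma_j$. Write it as a sum of at most $2^b$ monomials with coefficients $\pm1$, allowing repetitions.

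The program picks an index using $b$ fair coins, and tosses one coin for each factor of the monomial with that index. If all of them show heads, it sets $\sigma$ to the coefficient of the monomial. Otherwise, or if no monomial has that index, $\sigma$ is a fair sign. The mean of $\sigma$ is $2^{-b}$ times the polynomial.

Lemma~\ref{lem:wrap} now gives a cutoff program that is private at $\eps$ exactly when $U_M(\eps)\ge0$. Thus $G$ has no zero in $\N^k$ if and only if, for some $M$, this program is private at every $\eps$. By Theorem~\ref{thm:h10}, Differential Privacy is undecidable for cutoff programs. \qed

\end{document}
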